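# The exact phase transition of convex blind deconvolution with diverse inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the recovery of an unknown filter $h\in\mathbb R^L$ from its convolutions with $N$ unknown inputs, each lying in a known Gaussian subspace of dimension $K$. Cosse proved that nuclear norm minimization succeeds when $L\gtrsim K^{3/2}\mu_h^2$ and $N\gtrsim K^{1/2}\mu_m^2$, up to logarithms, where $\mu_h,\mu_m$ are coherences. We locate the transition itself. For $K\gtrsim\log^2(LN)$ and $N\gtrsim\mu_m^2\log(LN)$, recovery holds once $L\ge(2+\varepsilon)K\mu_h^2$, and the constant $2$ cannot be lowered. A finer statement needs only $N\gtrsim\mu_m^2$ and gives exact transition curves when $N\to\infty$ at any speed. For Rayleigh fading the curve is $L=KN(L^{1/N}-1)$. For blind super-resolution from $W$ frequencies it is $K=W\min(1/2,\rho)$, where $\rho-1-\log\rho=(\log W)/N$. We also prove a uniform guarantee, in which the filter and the inputs may be chosen after the subspaces are drawn. The sharp bounds rest on the convexity of the set of recoverable power spectra, and on a coupling that makes the dual certificate nearly Gaussian.

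## 1 Introduction

In blind deconvolution with diverse inputs, one observes the circular convolutions
$$y_n=h*(C_nm_n),\qquad n=1,\dots,N.\tag{1}$$
The filter $h\in\mathbb R^L$ and the vectors $m_n\in\mathbb R^K$ are unknown. The matrices $C_n\in\mathbb R^{L\times K}$ are known and have independent $\mathcal N(0,1/L)$ entries. With $m=(m_1,\dots,m_N)$, the data are linear in $hm^T$, so one can look for the matrix of least nuclear norm that explains them. We ask when this matrix is $hm^T$.

### 1.1 Two obstructions

The program can fail for a local reason: at some frequency the filter is strong while all the inputs are weak. It can also fail for a global reason: the filter passes fewer than $2K$ frequencies. We show that, for ideal low pass filters and for Rayleigh fading, there is asymptotically no other cause of failure. These are the two applications put forward in [7].

### 1.2 Connections with existing work

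The closest results are the following.

- Ahmed, Recht and Romberg [3] introduced the nuclear norm approach, for one input and a filter in a known subspace.
- Ahmed, Cosse and Demanet [1] announced recovery in model (1) for $L\gtrsim K$ and $N\gtrsim1$, up to logarithms. The full paper of Ahmed and Demanet [2] treats $S$-sparse filters, under $K+S\log^2S\lesssim L/\log^4(LN)$ and $N\gtrsim\log^2(LN)$.
- Cosse [7] removed the sparsity assumption, under $L\gtrsim K^{3/2}\mu_h^2$ and $N\gtrsim K^{1/2}\mu_m^2$ up to logarithms. The failure probability there includes the term $(K\mu_h^2/L+\mu_m^2/N)^{1/2}$. This is the theorem we improve.
- Ling and Strohmer [12] solve the complex version of (1) by least squares, for invertible filters, when $(1/N+K/L)\log^2(KN+L)$ is small. Lee, Krahmer and Romberg [11] analyze a spectral method based on the cross-convolution identity of Xu, Liu, Tong and Kailath [15].

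Exact thresholds are known for unstructured Gaussian measurements [4], but that theory does not cover (1). To our knowledge, neither an exact threshold of the kind above nor a uniform guarantee has been published for this program.

We borrow several ideas: inexact dual certificates [9], an $\ell_1$ bound in place of a restricted isometry [6], the combination of small ball estimates with nets as in [13], and the cross-convolution identity [15]. The sharp constant relies on a norm bound of Bandeira and van Handel [5].

Section 2 proves the main theorem, with three lemmas deferred to Section 3. Section 4 proves the converse and the uniform guarantee. Section 5 derives the transition curves.

### 1.3 Problem formulation

Let $F$ be the unitary DFT on $\mathbb Z_L$, and let $\mathcal H=F\mathbb R^L=\{z:z_{-\ell}=\bar z_\ell\}$. This is a real Euclidean space for $\langle z,z'\rangle=z^*z'$. All sets of frequencies below are symmetric under $\ell\mapsto-\ell$. The vectors supported on such a set $E$ form a subspace $\mathcal H_E$ of dimension $|E|$. For a sequence $p$ we write $p(E)=\sum_{\ell\in E}p_\ell$.

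Put $A_n=\sqrt LFC_n$. Its restriction $A_{n,E}$ to the rows in $E$ is, in an orthonormal basis of $\mathcal H_E$, a real standard Gaussian matrix. Rows in different classes $\{\ell,-\ell\}$ are independent. Their entries are standard complex Gaussians, except at the one or two frequencies with $\ell=-\ell$, where they are real.

From now on $h$ denotes the Fourier transform of the filter, and $\|h\|=\|m\|=1$. Lifted matrices have $KN$ columns in $\mathcal H$, and are regarded as real linear maps from $\mathbb R^{KN}$ to $\mathcal H$. For $v=(v_1,\dots,v_N)\in\mathbb R^{KN}$ let
$$\Phi_\ell v=\big((A_nv_n)_\ell\big)_{n\le N}\in\mathbb C^N .$$
Define the linear map $\mathcal A$ row by row through $\mathcal A(uv^T)_{\ell\cdot}=u_\ell\Phi_\ell v$. The columns of $\mathcal A(hm^T)$ are the vectors $Fy_n$, and the program of [7] is
$$\text{minimize }\|X\|_*\quad\text{subject to}\quad\mathcal A(X)=\mathcal A(hm^T).\tag{2}$$
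We say that $(h,m)$ is *recovered* if $hm^T$ is the unique minimizer.

Allowing complex unknowns changes nothing. Indeed, in the time domain, the real part of a minimizer is a minimizer. If it equals the true matrix, then $\|X\|_F\le\|X\|_*\le1$ forces the imaginary part to vanish.

For $\lambda=(\lambda_1,\dots,\lambda_N)\in\mathcal H^N$, the matrix $Y=\mathcal A^*\lambda$ has blocks $\operatorname{diag}(\lambda_n)\bar A_n$. Thus
$$(Yv)_\ell=\langle\Phi_\ell v,\lambda_{\ell\cdot}\rangle,\qquad (Y^Tu)_n=A_n^*(\bar u\odot\lambda_n).\tag{3}$$

### 1.4 Main results

Write $p_\ell=|h_\ell|^2$, $\alpha_n=\|m_n\|$ and $a=\max_n\alpha_n^2$. Let $r_\ell=\|\Phi_\ell m\|^2$ be the total input energy at frequency $\ell$, so that $\mathbb Er_\ell=1$. The coherences of [7] are
$$\mu_h^2=L\max_\ell p_\ell,\qquad\mu_m^2=Na.$$
We add a joint coherence and a trimmed coherence:
$$\nu^2=L\max_{\ell:\,p_\ell>0}\frac{p_\ell}{r_\ell},\qquad\mu_{h,\delta}^2=\min\big\{t\ge0:\ p(\{\ell:Lp_\ell>t\})\le\delta\big\}\le\mu_h^2.$$

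**Theorem 1 (recovery).** *For $\varepsilon\in(0,1)$ and $\beta\ge1$ there are $\delta=\delta(\varepsilon)>0$ and $C_0=C_0(\varepsilon,\beta)$ with the following property. Fix $h,m$, let $\bar K=\max(K,\lceil C_0\log^2(LN)\rceil)$, and assume*
$$N\ge C_0\mu_m^2,\qquad L\ge(2+\varepsilon)\bar K\mu_{h,\delta}^2.$$
*Then, outside an event of probability at most $(LN)^{-\beta}$, the pair $(h,m)$ is recovered whenever*
$$L\ge(1+\varepsilon)\bar K\nu^2.\tag{4}$$
*In particular, it is recovered with probability at least $1-2(LN)^{-\beta}$ if*
$$L\ge(2+\varepsilon)\bar K\mu_h^2\quad\text{and}\quad N\ge C_0\mu_m^2\log(LN).\tag{5}$$

Both leading constants are optimal.

**Theorem 2 (converse).** *Let $\varepsilon\in(0,1)$, $\beta\ge1$ and $K\ge C_0(\varepsilon,\beta)\log(LN)$. Each of the following holds with probability at least $1-(LN)^{-\beta}$.*

1. *No pair $(h,m)$ with $L\le(1-\varepsilon)K\nu^2$ is recovered.*
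2. *A given pair with $|\operatorname{supp}h|\le(2-\varepsilon)K$ is not recovered.*

When $|h|$ is constant on its support, the condition in part 2 is exactly $L\le(2-\varepsilon)K\mu_h^2$.

For the next statement, consider sequences of problems with equal norms $\|m_n\|$, with $N\to\infty$ and $K/\log^2(LN)\to\infty$. We call $K_*$ the *threshold* if the probability of recovery tends to $1$ when $\limsup K/K_*<1$, and to $0$ when $\liminf K/K_*>1$.

**Corollary 1 (transition curves).**

1. *For a filter with i.i.d. centered Gaussian taps, independent of the subspaces, the threshold is*
$$K_*=\frac{L}{N(L^{1/N}-1)}.$$
2. *If $|h|$ is constant on a set of $W$ frequencies and zero elsewhere, the threshold is*
$$K_*=W\min(1/2,\rho),\qquad\text{where }\rho\in(0,1]\text{ solves }\ \rho-1-\log\rho=\frac{\log W}{N}.$$

Theorem 1, like the theorem of [7], concerns a pair fixed before the subspaces are drawn. The last result removes that restriction.

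**Theorem 3 (uniform recovery).** *For $M\ge1$ there is $C_1=C_1(M)$ such that the following holds if $K\ge C_1\log(LN)$ and $L\ge C_1K$. With probability at least $1-e^{-K/2}$, program (2) recovers simultaneously all pairs $(h,m)$ with*
$$\mu_h^2\le M,\qquad N\ge C_1\mu_m^2,\qquad L\ge C_1K\nu^2\log(L/K).$$

By part 1 of Theorem 2, the last condition is necessary for each individual pair, up to the factor $C_1\log(L/K)$. That factor is constant when $L$ is proportional to $K$.

## 2 Proof of Theorem 1

We write the power spectrum $p$ as an average of nearly flat spectra, each carried essentially by a little more than $2K$ frequencies. We then build a certificate for each of them. The letters $c,C$ and the symbol $O(\cdot)$ involve only absolute constants, unless a subscript says otherwise. For matrices, $O(\cdot)$ refers to the operator norm.

### 2.1 Optimality and uniqueness

Let $P_h^\perp,P_m^\perp$ be the projections orthogonal to $h$ and $m$. Every lifted matrix decomposes as
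$$Z=um^T+hv^T+Z',\qquad v\perp m,\quad Z'=P_h^\perp ZP_m^\perp .$$
The equation $\mathcal A(Z)=0$ then reads
$$u_\ell\Phi_\ell m+h_\ell\Phi_\ell v=-\mathcal A(Z')_{\ell\cdot}\qquad\text{for all }\ell.\tag{6}$$
For weights $w_\ell\ge0$ we also have
$$\sum_\ell w_\ell\|\mathcal A(Z')_{\ell\cdot}\|\le\max_n\|\operatorname{diag}(w)A_n\|\,\|Z'\|_*.\tag{7}$$
For rank one matrices this is Cauchy–Schwarz, and the singular value decomposition gives the general case.

**Lemma 1.** *Suppose that $\|v\|\le\Gamma\|Z'\|_*$ for all $Z\in\ker\mathcal A$. If some $Y=\mathcal A^*\lambda$ satisfies*
$$Ym=h,\qquad\|P_h^\perp YP_m^\perp\|+\Gamma\|P_m^\perp Y^Th\|<1,$$
*then $(h,m)$ is recovered.*

*Proof.* Let $Z\in\ker\mathcal A$ with $\|hm^T+Z\|_*\le1$. Keeping only the two diagonal blocks of a matrix does not increase its nuclear norm. Hence $\langle h,u\rangle+\|Z'\|_*\le0$. Since
$$0=\langle Y,Z\rangle=\langle h,u\rangle+\langle Y^Th,v\rangle+\langle Y,Z'\rangle,$$
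the hypotheses force $Z'=0$, and then $v=0$.

By (3), the identity $Ym=h$ implies $\Phi_\ell m\ne0$ on $\operatorname{supp}h$. So $u$ vanishes there, by (6). Finally, $\|h+u\|\le1$ gives $u=0$. ∎

**Lemma 2 (convexity).** *Fix $m$ and the matrices $A_n$. Recovery depends on $h$ only through $p=|h|^2$. The nonzero, unnormalized spectra for which it holds form a convex cone.*

*Proof.* By scaling, it suffices to treat a convex combination $p=\sum_i\pi_ip^i$, where $\pi_i>0$ and $p^i=|h^i|^2$ for recovered unit filters $h^i$. The case of a single term gives the first assertion.

Let $X$ be feasible for $h$, with $\|X\|_*\le1$. Let $V$ have rows $X_{\ell\cdot}/h_\ell$ on $\operatorname{supp}h$, and zero rows elsewhere. Then $\operatorname{diag}(h^i)V$ is feasible for $h^i$. The trace of the square root is concave on positive semidefinite matrices, so
$$1\ge\|\operatorname{diag}(h)V\|_*=\operatorname{tr}\big(V^*\operatorname{diag}(p)V\big)^{1/2}\ge\sum_i\pi_i\|\operatorname{diag}(h^i)V\|_*\ge1.$$
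Thus each $\operatorname{diag}(h^i)V$ is a minimizer, and equals $h^im^T$. It follows that $X$ agrees with $hm^T$ on $\operatorname{supp}h$. Its other rows vanish because $\|X\|_F\le1$. ∎

### 2.2 Gaussian and sub-exponential tails

Besides the scalar Bernstein inequality, we use the following facts.

**Proposition 1.**

(a) [8] *The singular values of a $k\times d$ standard Gaussian matrix are at most $\sqrt k+\sqrt d+t$ and, if $k\ge d$, at least $\sqrt k-\sqrt d-t$. Each bound fails with probability at most $e^{-t^2/2}$.*

(b) [10, Proposition 10.4] *If $k\ge2d\ge8$ and $\tau\le1/(2e)$, its smallest singular value is at most $\tau\sqrt k$ with probability at most $(2e\tau)^{k/2}$.*

(c) [5, Theorem 3.1, with Gaussian concentration] *Let $X$ have $L$ rows and independent entries $\mathcal N(0,b_{ij}^2)$. Let $\sigma_1,\sigma_2,\sigma_*$ be the largest row norm, column norm and entry of $(|b_{ij}|)$. For $0<\delta\le1/2$, with probability at least $1-e^{-t^2/2}$,*
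$$\|X\|\le(1+\delta)(\sigma_1+\sigma_2)+\sigma_*\big(C\sqrt{\delta^{-1}\log L}+t\big).$$

(d) [14, Theorem 1.1] *Let $X_i$ be independent positive semidefinite $d\times d$ matrices of norm at most $b$. If $t\ge e^2\|\sum_i\mathbb EX_i\|$, then $\mathbb P(\|\sum_iX_i\|\ge t)\le de^{-t/b}$.*

Each $r_\ell$ is a weighted sum of squared Gaussians. By concavity of the logarithm, for $t\ge0$,
$$\mathbb Ee^{-tr_\ell}\le\prod_n(1+2t\alpha_n^2)^{-1/2}\le(1+2ta)^{-1/(2a)}.\tag{8}$$
Taking $t=1/(6a)$ gives $\mathbb P(r_\ell<3/4)\le e^{-1/(60a)}$. Under (5), therefore, $\nu^2\le\frac43\mu_h^2$ with probability at least $1-(LN)^{-\beta}$, and (4) follows. It remains to prove the first assertion of Theorem 1.

### 2.3 Ansatz

**Normalizations.** We may assume $K=\bar K$. Indeed, append independent columns to each $C_n$ and zeros to each $m_n$. This preserves all coherences, and recovery in the larger problem implies recovery in the original one.

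We may also discard inputs with $m_n=0$. Once the other blocks of a minimizer are known to be correct, $\|X\|_F\le1$ forces these blocks to vanish. (In probability bounds, $LN$ keeps its original value.) By rotation invariance we then take
$$m_n=\alpha_ne_1,\quad\alpha_n>0,\qquad A_n=[\,g_n,\ B_n\,],\qquad r_\ell=\sum_n\alpha_n^2|g_{\ell n}|^2 .$$

We choose $\delta$ small in terms of $\varepsilon$, and then $C_0$ large. In particular, $a\le\delta^4$.

Call an assertion *likely* if, for any prescribed $\beta'$ and large enough $C_0$, the probability that (4) holds and the assertion fails is at most $(LN)^{-\beta'}$. We never condition on (4). We will take union bounds over polynomially many such assertions without further comment.

**Reduction to nearly flat spectra.** Let $D$ consist of the frequencies with $Lp_\ell>\mu_{h,\delta}^2$ and those with $\ell=-\ell$. Then $p(D)\le2\delta$, and $p_\ell\le1/((2+\varepsilon)K)$ outside $D$. Choose an even integer $s$ with
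$$(2+\varepsilon/4)K\le s\le(2+\varepsilon/2)K,$$
and put $p_*=p(D^c)/s$. For small $\delta$ we have $p_\ell\le p_*$ outside $D$.

The numbers $p_\ell/p_*$, indexed by the conjugate pairs in $D^c$, lie in $[0,1]$ and sum to the integer $s/2$. The polytope defined by these constraints has $0/1$ vertices. By Carathéodory's theorem, $p1_{D^c}$ is a convex combination of at most $L$ vectors $p_*1_S$, with deterministic sets $S\subset D^c$ of size $s$.

Let $J=D\cup\{\ell:r_\ell<3/4\}$. Then $p$ is the same convex combination of the spectra
$$q=p\,1_J+p_*1_{S\setminus J}.$$
By Lemma 2, it suffices to fix $S$ and show that the filter $f=\sqrt q$ is likely recovered. By Proposition 1(a), it is likely that $\|A_{n,S}\|\le2\sqrt s$ for all $n$.

**The coupling.** On $S$, we want $\lambda_n$ to be close to a multiple of the projection of $g_n$ orthogonal to the columns of $B_n$. The next lemma shows that the resulting dependence on $B_n$ is confined to four directions. Put $\theta=\sqrt{K/(s-K)}<1$.

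**Lemma 3.** *Let $[g,B]$ be a standard Gaussian $s\times K$ matrix. It can be realized together with $\gamma,\tilde g,\tilde\gamma\in\mathbb R^s$ and a matrix $\tilde B$ so that:*

(a) *$g,\gamma,\tilde g,\tilde\gamma$ are independent standard Gaussian vectors;*

(b) *$\tilde B$ is standard Gaussian, and $(\tilde B,\tilde g,\tilde\gamma)$ is independent of $(g,\gamma)$;*

(c) *the columns of $B-\tilde B$ lie in the span of $g,\gamma,\tilde g,\tilde\gamma$;*

(d) *it is likely that $\|B^T(g+\theta\gamma)\|\le\delta s$.*

Apply this in $\mathcal H_S$, independently for each $n$. Outside $S$, set $\tilde B_n=B_n$ and $\gamma_n=\tilde g_n=\tilde\gamma_n=0$. The variables with a tilde are then jointly independent of $(g_n,\gamma_n)_{n\le N}$. Write $\omega_n=g_n1_S+\theta\gamma_n$.

**The certificate.** Let $G$ be the set of $\ell\in S$ for which
$$|r_\ell-1|\le\delta,\qquad\Big|\sum_n\alpha_n^2|\gamma_{\ell n}|^2-1\Big|\le\delta,\qquad\Big|\sum_n\alpha_n^2\gamma_{\ell n}\bar g_{\ell n}\Big|\le\delta.$$
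On $G$ we have $q_\ell=p_*$ and
$$d_\ell:=\sum_n\alpha_n^2\omega_{\ell n}\bar g_{\ell n}=1+O(\delta),\qquad\sum_n\alpha_n^2|\omega_{\ell n}|^2=1+\theta^2+O(\delta).\tag{9}$$
Define $Y=\mathcal A^*\lambda$ by
$$\lambda_{\ell n}=\begin{cases}f_\ell\,\alpha_n\omega_{\ell n}/d_\ell,&\ell\in G,\\ f_\ell\,\alpha_ng_{\ell n}/r_\ell,&\ell\notin G.\end{cases}$$
By (3), $Ym=f$ exactly. Moreover, under (4),
$$K\|\lambda_{\ell\cdot}\|^2\le(1+\varepsilon/4)^{-1}+O(\delta)\le1\qquad\text{for all }\ell.\tag{10}$$
On $G$, this follows from (9), because $Kp_*(1+\theta^2)\le K/(s-K)$. Outside $G$, the left side equals $Kq_\ell/r_\ell$. This is at most $1/(1+\varepsilon)$ on $J$, by (4), and at most $4K/(3s)\le2/3$ elsewhere.

The frequencies outside $G$ carry little total weight.

**Lemma 4.** *It is likely that $|S\setminus G|\le C\delta s$, that $q(G^c)\le C\delta$, and that*
$$\sum_{\ell\notin G}\sum_n|\lambda_{\ell n}|^2\big(1+|g_{\ell n}|^2+|\gamma_{\ell n}|^2\big)\le C\delta.\tag{11}$$

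In particular, $\|f\|^2=p_*|G|+q(G^c)=1+O(\delta)$. We also note the likely bound
$$\max_{\ell,n}\big(|g_{\ell n}|^2+|\gamma_{\ell n}|^2\big)\le\Lambda:=C_{\beta'}\log(LN).\tag{12}$$

### 2.4 The injectivity property

**Lemma 5.** *There is $c_\varepsilon>0$ for which the following is likely. For all $G'\subset S$ with $|S\setminus G'|\le c_\varepsilon s$, all $u\in\mathbb C^L$ and all $v\perp m$,*
$$\sum_{\ell\in G'}\|u_\ell\Phi_\ell m+\Phi_\ell v\|\ge c_\varepsilon s\|v\|.$$

For small $\delta$, Lemma 4 allows $G'=G$. On $G$, the unit filter $f/\|f\|$ is constant and at least $1/(2\sqrt s)$. Apply (6) to this filter, and (7) with $w=1_S$. For $Z\in\ker\mathcal A$ we obtain
$$\tfrac12c_\varepsilon\sqrt s\,\|v\|\le2\sqrt s\,\|Z'\|_*.$$
The first hypothesis of Lemma 1 thus holds with $\Gamma=4/c_\varepsilon$, which does not depend on $\delta$.

### 2.5 The size property

**Lemma 6.** *It is likely that*
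$$\|P_f^\perp Y\|\le(1+\varepsilon/4)^{-1/2}+O(\sqrt\delta),\qquad\|Y^Tf-m\|=O(\sqrt\delta).$$

For small $\delta$, it follows that $Y/\|f\|$ satisfies the conditions of Lemma 1 for the filter $f/\|f\|$. This proves Theorem 1.

*Proof of Lemma 6.* By Lemma 3(c),
$$B_n-\tilde B_n=[g_n1_S,\gamma_n,\tilde g_n,\tilde\gamma_n]\,M_n$$
for a real matrix $M_n$. By Proposition 1(a), it is likely that the left side has norm at most $4\sqrt s$, and that the four-column matrix has smallest singular value at least $\sqrt s/2$. Then $\|M_n\|\le8$, and
$$Y=\tilde Y+\sum_\phi Y^\phi M^\phi.\tag{13}$$
Here $\tilde Y$ has blocks $[0,\operatorname{diag}(\lambda_n)\overline{\tilde B_n}]$, and $\phi$ runs over the five families $g,\ g1_S,\ \gamma,\ \tilde g,\ \tilde\gamma$. The matrix $Y^\phi$ has the $N$ columns $\lambda_n\odot\bar\phi_n$. Each $M^\phi\in\mathbb R^{N\times KN}$ is block diagonal, with norm at most $8$.

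*The independent terms.* Condition on $(g_n,\gamma_n)_n$, which determines $\lambda$ and the event (4). A standard complex Gaussian is invariant under conjugation and phase changes. Hence, in an orthonormal basis of $\mathcal H$ adapted to the classes $\{\ell,-\ell\}$, the nonzero entries of $\tilde Y$ are independent real Gaussians with standard deviations $|\lambda_{\ell n}|$. By (10) and (11),
$$\sigma_1\le(1+\varepsilon/4)^{-1/2}+O(\delta),\qquad\sigma_2=O(\sqrt\delta),\qquad\sigma_*\le K^{-1/2}.$$
Proposition 1(c) with $t=\sqrt{\delta K}$ shows that likely
$$\|\tilde Y\|\le(1+\varepsilon/4)^{-1/2}+O(\sqrt\delta).$$
The same argument applies to $Y^{\tilde g}$ and $Y^{\tilde\gamma}$, now with $\sigma_1\le K^{-1/2}$. Both are $O(\sqrt\delta)$.

*The dependent terms.* Put $c_\phi=1$ for $\phi\in\{g,g1_S\}$, put $c_\gamma=\theta$, and let $\alpha=(\alpha_n)_n$. We claim that for these three families
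$$Y^\phi=c_\phi f\alpha^T+O(\sqrt\delta).\tag{14}$$
On the rows outside $G$, both matrices have Frobenius norm $O(\sqrt\delta)$, by Lemma 4. On $G$ we have $Y^\phi_{\ell n}=d_\ell^{-1}(c_\phi f_\ell\alpha_n+\Xi_{\ell n})$, where
$$\Xi_{\ell n}=\sqrt{p_*}\,\alpha_n(\omega_{\ell n}\bar\phi_{\ell n}-c_\phi),\qquad\ell\in S.$$
By (9), it suffices to show $\|\Xi\|^2\le\delta$.

The entries in a row of $\Xi$ are independent and centered, so $\mathbb E\,\Xi^*\Xi\preceq CaI$. Under (12), every row has squared norm at most $C\Lambda^2/s$. We need the better bound $C\Lambda/s$, which holds on $G$ by (9) and (12). Since only the rows in $G$ are used, set to zero each row outside $G$ and each row on which (12) fails. This operation acts on each conjugate pair separately, and can only decrease $\mathbb E\,\Xi^*\Xi$. Proposition 1(d), applied to the sum over conjugate pairs, now gives $\|\Xi\|^2\le\delta$ except with probability $Ne^{-c\delta s/\Lambda}$. As $K\ge C_0\log^2(LN)$, (14) is likely.

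Substituting in (13) gives $Y=fb^T+\tilde Y+O(\sqrt\delta)$ with $\|b\|\le C$. This proves the first bound of the lemma, and also $\|Y\|\le C$.

*The residual.* By Lemma 4, $\|Y^T(f1_{G^c})\|=O(\sqrt\delta)$. By (3), the blocks of $Y^T(f1_G)$ are $A_n^*w_n$, where
$$w_{\ell n}=1_G(\ell)\,\frac{sp_*}{d_\ell}\,w^0_{\ell n},\qquad w_n^0=\frac{\alpha_n\omega_n}{s}.$$
By Bernstein's inequality, it is likely that for all $n$
$$\langle g_n,\omega_n\rangle=s(1+O(\delta)),\qquad\|\omega_n\|^2=s(1+\theta^2+O(\delta)).$$
The first estimate and Lemma 3(d) give $A_n^*w_n^0=\alpha_n(e_1+O(\delta))$.

The second gives $s\|w^0\|_F^2=1+\theta^2+O(\delta)$. By (9) and Lemma 4, the rows in $G$ account for all but $O(\delta)$ of this quantity. Since $sp_*/d_\ell=1+O(\delta)$ on $G$, we get $s\|w-w^0\|_F^2=O(\delta)$. The bound $\|A_{n,S}\|\le2\sqrt s$ now yields $\|Y^Tf-m\|=O(\sqrt\delta)$. ∎

## 3 Proofs of auxiliary lemmas

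### 3.1 Proof of Lemma 3

We first define a joint law for $(B,g,\gamma)$. Let $z$ be the projection of $g$ onto $\ker B^T$. Let $U=(U_1,U_2)$ be the orthonormal frame obtained from $(g,z)$ by Gram–Schmidt. The law of $(U,B)$ is invariant under the orthogonal group of $\mathbb R^s$, so $U$ is uniformly distributed. Also, $\|g\|$ is independent of $(U,B)$.

Set $\gamma=\xi U_1+\chi U_2$, where $\xi\sim\mathcal N(0,1)$ and $\chi\sim\chi_{s-1}$ are independent of each other and of everything else. This is the Gram–Schmidt representation of two independent standard Gaussian vectors $g,\gamma$.

The vector $U_1+(\|g-z\|/\|z\|)U_2$ is a multiple of $z$, so it lies in $\ker B^T$. We have $\|z\|^2\sim\chi^2_{s-K+1}$ and $\|g-z\|^2\sim\chi^2_{K-1}$. By concentration of these variables and of $\|g\|,\xi,\chi$, it is likely that
$$g+\theta\gamma=(\|g\|+\theta\xi)U_1+\theta\chi U_2$$
lies within $\delta\sqrt s/2$ of $\sqrt s$ times that vector. Since likely $\|B\|\le2\sqrt s$, this proves (d).

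Let $\mathsf P_U$ be the conditional law of $B$ given $U$. It is also the conditional law given $(g,\gamma)$, because $(\|g\|,\xi,\chi)$ is independent of $(U,B)$. By invariance, we can choose these laws so that every orthogonal matrix $Q$ carries $\mathsf P_U$ to $\mathsf P_{QU}$.

Now draw $(\tilde B,\tilde g,\tilde\gamma)$ from the joint law above, with frame $\tilde U$. Independently draw $(g,\gamma)$, with frame $U$. Let $Q$ map the Gram–Schmidt basis of $(\tilde U,U)$ to that of $(U,\tilde U)$, and let it be the identity on the orthogonal complement of their common span. Set $B=Q\tilde B$.

Given $(g,\gamma,\tilde U)$, the matrix $\tilde B$ has law $\mathsf P_{\tilde U}$. Since $Q\tilde U=U$, the matrix $B$ has law $\mathsf P_U$. Hence $(B,g,\gamma)$ has the joint law defined above, and (a)–(c) hold by construction. ∎

### 3.2 Proof of Lemma 4

Each of the three sums defining $G$ has variance at most $a\le\delta^4$. Thus $\mathbb P(\ell\notin G)\le3\delta^2$ for $\ell\in S$. These events are independent across conjugate pairs, so Proposition 1(d) with $d=1$ gives the bound on $|S\setminus G|$.

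The $\ell$-th term of (11) is $1_{G^c}(\ell)\,q_\ell\psi_\ell$, where
$$\psi_\ell=r_\ell^{-2}\sum_n\alpha_n^2|g_{\ell n}|^2\big(1+|g_{\ell n}|^2+|\gamma_{\ell n}|^2\big).$$
Inequality (8) remains valid with the upper bound $1/20$ in place of $a$. Hence
$$\mathbb Er_\ell^{-8}=\frac1{7!}\int_0^\infty t^7\,\mathbb Ee^{-tr_\ell}\,dt\le C,$$
and Cauchy–Schwarz gives $\mathbb E\psi_\ell^2\le C$. Furthermore,
$$1_{G^c}(\ell)\,q_\ell\le p_\ell1_D(\ell)+p_\ell1_{\{r_\ell<3/4\}}+s^{-1}1_{S\setminus G}(\ell).$$
The two random indicators have expectation $O(\delta^2)$, and $p(D)\le2\delta$. By Cauchy–Schwarz again, the sum in (11) has expectation $O(\delta)$.

Its terms are independent across the classes $\{\ell,-\ell\}$. Under (10) and (12), each is at most $2\Lambda/K$. Truncate them at this level and apply Proposition 1(d) with $d=1$. This gives (11), with an additional failure probability $e^{-c\delta K/\Lambda}$.

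Finally, $f_\ell=\sum_n\alpha_n\lambda_{\ell n}\bar g_{\ell n}$ implies $q_\ell\le\sum_n|\lambda_{\ell n}g_{\ell n}|^2$. So (11) also bounds $q(G^c)$. ∎

### 3.3 Proof of Lemma 5

Restrict all vectors to $S$, and recall the likely bound $\|A_{n,S}\|\le2\sqrt s$. For $n\ne j$ and $x,x'\in\mathbb R^K$, consider the cross-convolution
$$\zeta(x,x')=g_j\odot A_nx-g_n\odot A_jx'.$$
It is linear in $(x,x')$, vanishes at $(e_1,e_1)$, and satisfies $\|\zeta(x,x')\|_1\le6s\|(x,x')\|$.

*A small ball estimate.* Fix a unit vector $(x,x')\perp(e_1,e_1)$. By symmetry, assume $\|x\|^2\ge1/2$. Let $x'_\circ$ denote the last $K-1$ coordinates of $x'$. Since $x'_1=-x_1$,
$$\zeta=g_j\odot(A_nx+x_1g_n)-g_n\odot B_jx'_\circ .$$
Each coordinate of $A_nx+x_1g_n$ is a complex Gaussian of variance at least $1/2$. The vector $g_j$ is independent of everything else in this formula. Integrating over $g_j$ first gives, for $t\le1/2$,
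$$\mathbb P(|\zeta_\ell|\le2t)\le\mathbb E\min\Big(1,\frac{4t^2}{|(A_nx+x_1g_n)_\ell|^2}\Big)\le Ct^2\log(1/t).$$

Put $\kappa=\varepsilon/64$. The last bound is at most $C_\varepsilon t^{2(1-\kappa)}$, and $(1-\kappa)^2s\ge(2+\varepsilon/8)K$. The $s/2$ conjugate pairs are independent. So, for small $t$, the probability that fewer than $\kappa s$ coordinates of $\zeta$ exceed $2t$ in modulus is at most
$$2^{s/2}\big(C_\varepsilon t^{2(1-\kappa)}\big)^{(1-\kappa)s/2}\le (C'_\varepsilon)^K\,t^{(2+\varepsilon/8)K}.$$

*A net.* Take a $(\kappa t/12)$-net of these unit vectors, of size at most $(36/(\kappa t))^{2K}$. For $t=t(\varepsilon)$ small enough, the union bound over the net is at most $e^{-K}$. Passing to the nearest net point changes at most $\kappa s/2$ coordinates of $\zeta$ by more than $t$, by the $\ell_1$ bound. Thus every such unit vector has at least $\kappa s/2$ coordinates with $|\zeta_\ell|\ge t$.

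Let $\Delta(x,x')$ be the distance from $(x,x')$ to the line through $(e_1,e_1)$. We have shown that likely, for all $n\ne j$, all $x,x'$ and all $G'$ with $|S\setminus G'|\le\kappa s/4$,
$$\sum_{\ell\in G'}|\zeta_\ell(x,x')|^{1/2}\ge\frac{\kappa s}4\sqrt{t\,\Delta(x,x')}.\tag{15}$$

*Combining the inputs.* Put $\xi_n=(\alpha_nu\odot g_n+A_nv_n)1_{G'}$. On $G'$ the vector $u$ cancels:
$$\zeta(v_n/\alpha_n,v_j/\alpha_j)=g_j\odot\xi_n/\alpha_n-g_n\odot\xi_j/\alpha_j.$$
Using (15), Cauchy–Schwarz and $\|g_n\|_1\le2s$, we obtain
$$\Delta_{nj}:=\Delta(v_n/\alpha_n,v_j/\alpha_j)\le\frac{C_\varepsilon}s\Big(\frac{\|\xi_n\|_1}{\alpha_n}+\frac{\|\xi_j\|_1}{\alpha_j}\Big).$$
Now $\Delta(x,x')^2=\|x_\circ\|^2+\|x'_\circ\|^2+(x_1-x'_1)^2/2$. Since $\sum_n\alpha_nv_{n1}=0$ and $a\le1/2$,
$$\sum_{n\ne j}\alpha_n^2\alpha_j^2\Delta_{nj}^2=2\sum_n(1-\alpha_n^2)\|v_{n\circ}\|^2+\sum_nv_{n1}^2\ge\|v\|^2.$$
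Therefore
$$s\|v\|\le C_\varepsilon\Big(\sum_n\|\xi_n\|_1^2\Big)^{1/2}\le C_\varepsilon\sum_{\ell\in G'}\|\xi_{\ell\cdot}\|,$$
where the last step is Minkowski's inequality. This is the assertion. ∎

## 4 Proofs of Theorems 2 and 3

### 4.1 The converse

By Bernstein's inequality, with probability at least $1-\frac12(LN)^{-\beta}$, every row of every $A_n$ has squared norm at least $K'=(1-\varepsilon/4)K$.

If $hm^T$ is a minimizer, some $Y=\mathcal A^*\lambda$ is a subgradient of the nuclear norm at $hm^T$. Thus $\|Y\|\le1$, $Ym=h$ and $Y^Th=m$. Each row of $Y$ has norm at most $1$, so
$$\|\lambda_{\ell\cdot}\|^2\le1/K'\qquad\text{for all }\ell.\tag{16}$$
By (3), $p_\ell\le r_\ell\|\lambda_{\ell\cdot}\|^2\le r_\ell/K'$. Hence $L\ge K'\nu^2$, which proves part 1.

For part 2, write $m_n=\alpha_ne_1$ and $A_n=[g_n,B_n]$, and restrict to $\Omega=\operatorname{supp}h$. Let $z_n\in\mathcal H_\Omega$ be the projection of $g_n$ orthogonal to the columns of $B_n$. Then $\|z_n\|^2$ is chi-squared with at most $(1-\varepsilon)K+1$ degrees of freedom. With probability at least $1-\frac12(LN)^{-\beta}$, it is at most $(1-\varepsilon/2)K$ for all $n$.

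Put $w_n=\bar h\odot\lambda_n$. The equation $Y^Th=m$ says that $w_n$ is orthogonal to the columns of $B_n$, and that $\langle z_n,w_n\rangle=\alpha_n$. By (16),
$$1=\sum_n\alpha_n^2\le(1-\varepsilon/2)K\sum_\ell p_\ell\|\lambda_{\ell\cdot}\|^2\le\frac{1-\varepsilon/2}{1-\varepsilon/4}<1,$$
a contradiction. ∎

### 4.2 The uniform guarantee

We first establish three properties of the matrices $A_n$ that do not involve $h$ or $m$. Let $\tau\in(0,1)$ be a constant depending on $M$, to be chosen below. For $C_1$ large, the following hold together with probability at least $1-e^{-K/2}$.

**(P1)** *For all $n$ and all nonempty $E$, $\ \|A_{n,E}\|^2\le C\big(K+|E|\log(eL/|E|)\big)$.*

There are at most $(eL/k)^k$ sets of size $k$. Apply Proposition 1(a) with $t^2=2K+4k\log(eL/k)$ and take a union bound. The failure probability is at most $Ne^{-K}$.

**(P2)** *For all $E$ with $k=|E|\ge2K$, the smallest singular value of $A_{n,E}$ is at least $c(k/L)^2\sqrt k$ for every $n$, and at least $c(k/L)^{1/4}\sqrt k$ for all but seven values of $n$.*

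By Proposition 1(b) and independence in $n$, the failure probability for a given $E$ is at most
$$\big(N(2ec)^{k/2}+N^8(2ec)^{4k}\big)(k/L)^k.$$
For small $c$, the sum over $E$ is at most $e^{-K}$.

**(P3)** *There is $n_0=n_0(\tau)$ such that, for every $z\in\mathcal H$ with $\|z\|_\infty\le1$, the quantity*
$$\Delta_n(z)=\frac1L\Big\|A_n^*\operatorname{diag}(z)A_n-\Big(\sum_\ell z_\ell\Big)I\Big\|$$
*exceeds $\tau$ for fewer than $n_0$ values of $n$.*

For fixed $z$, Bernstein's inequality and two $1/4$-nets of the unit sphere of $\mathbb R^K$ give
$$\mathbb P(\Delta_n(z)>\tau/2)\le2\cdot81^Ke^{-c\tau^2L}.$$
Under (P1), the seminorm $\Delta_n$ satisfies $\Delta_n(z)\le C\|z\|_\infty$. So it suffices to treat a net of at most $(C/\tau)^L$ vectors $z$. The failure probability is at most
$$(C/\tau)^L\big(2N\,81^Ke^{-c\tau^2L}\big)^{n_0},$$
which is below $e^{-L}$ when $n_0$ and $C_1$ are large in terms of $\tau$.

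The rest of the proof is deterministic. Fix an admissible pair $(h,m)$ and a unit vector $v\perp m$. Put
$$b_\ell=\|\Phi_\ell v\|^2,\qquad o_\ell=|\langle\Phi_\ell v,\Phi_\ell m\rangle|\le\sqrt{b_\ell r_\ell}.$$

*Consequences of the three properties.* By (P1), $b(E)\le C(K+|E|\log(eL/|E|))$. In particular $b(\mathbb Z_L)\le CL$, and likewise $r(\mathbb Z_L)\le CL$. By (P2) and $7a\le1/2$, for $k=|E|\ge2K$,
$$b(E)\ge c(k/L)^4k,\qquad r(E)\ge c(k/L)^{1/2}k.\tag{17}$$
The second bound shows that $\{\ell:r_\ell\le\rho\}$ has at most $\max(2K,C\rho^2L)$ elements. Since $k\log(eL/k)\le CL(k/L)^{3/4}$, it follows that
$$b(\{\ell:r_\ell\le\rho\})\le C\big(K\log(L/K)+\rho^{3/2}L\big).\tag{18}$$
Next, choose $z$ in (P3) so that $z_\ell\langle\Phi_\ell v,\Phi_\ell m\rangle=o_\ell$. Since $v\perp m$,
$$\frac1L\sum_\ell o_\ell\le\sum_n\Delta_n(z)\,\alpha_n\|v_n\|\le\tau+C\sqrt{n_0a}.\tag{19}$$

*The size property.* Take $\lambda_{\ell\cdot}=h_\ell\Phi_\ell m/r_\ell$ on $\operatorname{supp}h$, where $r_\ell>0$ because $\nu$ is finite, and $\lambda_{\ell\cdot}=0$ elsewhere. Sums below run over $\operatorname{supp}h$. For $Y=\mathcal A^*\lambda$ we have $Ym=h$ and
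$$\|Yv\|^2=\sum_\ell\frac{p_\ell\,o_\ell^2}{r_\ell^2}.$$
Fix $t<1<T$, recall that $Lp_\ell/r_\ell\le\min(\nu^2,M/r_\ell)$, and split this sum in three.

- The frequencies with $r_\ell\le t$ contribute, by (18), at most
$$\frac1L\int_0^{\nu^2}b\big(\{\ell:r_\ell\le\min(t,M/y)\}\big)\,dy\le C\,\frac{K\nu^2\log(L/K)}L+CM\sqrt t.$$
- There are at most $CL/T$ frequencies with $b_\ell>T$. Those that also have $r_\ell>t$ contribute, by (P1), at most $C(M/t)(K/L+T^{-3/4})$.
- At the remaining frequencies, $o_\ell/r_\ell^2\le\sqrt T\,t^{-3/2}$. By (19), they contribute at most $M\sqrt T\,t^{-3/2}(\tau+C\sqrt{n_0a})$.

Given $\eta>0$, choose $t$, then $T$, then $\tau$, and finally $C_1$, so that the total is at most $\eta^2$. This is possible because $a$ and $K/L$ are at most $1/C_1$. Thus $\|YP_m^\perp\|\le\eta$.

*The injectivity property.* Take $C_1\ge4M$. By the first bound in (17), fewer than $L/(2M)$ frequencies have $b_\ell<c(2M)^{-4}$. They carry at most half of the mass of $p$. Hence $\sum_\ell p_\ell\sqrt{b_\ell}\ge cM^{-2}$. On the other hand,
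$$\sum_\ell\frac{p_\ell\,o_\ell}{\sqrt{r_\ell}}\le\|Yv\|\Big(\sum_\ell p_\ell r_\ell\Big)^{1/2}\le C\eta\sqrt M.$$
If $\eta$ is a small enough multiple of $M^{-5/2}$, subtracting gives
$$\sum_\ell p_\ell\operatorname{dist}(\Phi_\ell v,\mathbb C\,\Phi_\ell m)\ge cM^{-2}\|v\|.$$
By homogeneity this holds for all $v\perp m$.

For $Z\in\ker\mathcal A$, equations (6) and (7) with $w=|h|$ bound the left side by $C\sqrt M\|Z'\|_*$. So Lemma 1 applies with $\Gamma=CM^{5/2}$, once $\eta$ is also chosen to satisfy $\eta(1+\Gamma)<1$. ∎

## 5 Applications

We prove Corollary 1 by evaluating $\nu^2$. The inputs have equal norms, so $Nr_\ell$ has the Gamma law of shape $N$ and scale $1$ whenever $\ell\ne-\ell$. At the one or two real frequencies, $r_\ell\to1$ in probability. In the regime considered, eventually $\bar K=K$.

### 5.1 Communication and Rayleigh fading

We may assume $L\to\infty$. Indeed, recovery fails for $K\ge L$ by Theorem 2, and $K_*\le L/\log L$.

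Let $H$ be the Fourier transform of a standard Gaussian filter. Then $Lp_\ell=|H_\ell|^2L/\|H\|^2$, and $\|H\|^2/L\to1$ in probability. The expected energy of $H$ at the frequencies with $|H_\ell|^2>y$ is at most $3L/y$. Hence $\mu_{h,\delta}^2$ is bounded in probability for each fixed $\delta$.

At a complex frequency, $|H_\ell|^2$ is exponential, so
$$\mathbb P(|H_\ell|^2/r_\ell>t)=\mathbb Ee^{-tr_\ell}=(1+t/N)^{-N}.$$
Let $t_*=N(L^{1/N}-1)\ge\log L$. At $t=(1\pm\varepsilon)t_*$, this probability equals
$$\frac1L\Big(1\pm\frac{\varepsilon t_*}{N+t_*}\Big)^{-N}.$$
Since $Nt_*/(N+t_*)\to\infty$, it is $o(1/L)$ for the plus sign, and $L$ times it tends to infinity for the minus sign. By independence across conjugate pairs, $\nu^2/t_*\to1$ in probability.

As $t_*\to\infty$, the condition on $\mu_{h,\delta}$ in Theorem 1 holds with probability tending to one when $K\le L/t_*$. Theorems 1 and 2, applied conditionally on the filter, give $K_*=L/t_*$. ∎

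For $N\gg\log L$, the transition is therefore at $L=(1+o(1))K\log L$.

### 5.2 Blind super-resolution

Let $|h|$ be constant on its support $\Omega$, with $|\Omega|=W$. Then $L/\mu_h^2=W$ and $L/\nu^2=W\min_\Omega r_\ell$.

Put $I(t)=t-1-\log t$. At a complex frequency, $\mathbb P(r_\ell\le t)$ is the probability that a Poisson variable of mean $Nt$ is at least $N$. Chernoff's bound and Stirling's formula give, for $t\le1$,
$$\frac{e^{-NI(t)}}{e\sqrt N}\le\mathbb P(r_\ell\le t)\le e^{-NI(t)}.$$

We have $e^{-NI(\rho)}=1/W$ and $I((1-\varepsilon)\rho)-I(\rho)\ge\varepsilon^2/2$. By a union bound, $\min_\Omega r_\ell\ge(1-\varepsilon)\rho$ with probability tending to one. Theorem 1 then gives recovery below $K_*$.

Above $K_*$, part 2 of Theorem 2 gives failure if $\rho\ge1/2$ or $W\le K$. In the remaining case $W\to\infty$, $\rho<1/2$, and
$$I(\rho)-I((1+\varepsilon)\rho)\ge\log(1+\varepsilon)-\varepsilon/2>0.$$
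The expected number of conjugate pairs in $\Omega$ with $r_\ell\le(1+\varepsilon)\rho$ then tends to infinity. By independence, such a pair exists with probability tending to one, and part 1 of Theorem 2 gives failure. ∎

The two branches meet at $N=(\log W)/(\log2-\frac12)\approx5.18\log W$. Beyond this point, further inputs do not move the threshold. A band of $(2+o(1))K$ frequencies is then necessary and sufficient, even when it is a vanishing fraction of the spectrum.

## 6 Conclusions and perspectives

The conditions of [7] can be replaced by $L\ge(2+\varepsilon)\bar K\mu_h^2$ and logarithmically many inputs, with an optimal constant and a polynomially small failure probability. The transition curves are exact for Rayleigh fading and for ideal filters. The joint coherence $\nu$ also governs recovery when the signals are chosen with knowledge of the subspaces.

For an arbitrary filter, our results locate the threshold only within a factor of two. At the peak frequency, $r_\ell\to1$ in probability as $N/\mu_m^2\to\infty$, so $\mu_h^2\le(1+o(1))\nu^2$. The critical length thus lies asymptotically between $K\nu^2$ and $2K\nu^2$. Both ends are attained, and the exact value for intermediate spectral profiles remains open. The same is true of the best constants in the uniform guarantee.
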